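# Certifying a Skyline with Imprecise Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When objects are compared by a crowd that may err on close pairs, one has to settle for an approximate skyline. Such a set should be *c-covering* (nothing much better is missing) and *s-succinct* (nothing much worse is included). We ask how many of the crowd's answers must be exhibited to *prove* these two properties. We are given all the answers on $n$ elements in $d$ dimensions, and we may choose both the output and the answers to show.

For fixed $d\ge2$ and fixed integers $c\ge1$, $s\ge2$, the worst-case number is $\Theta(n\,\alpha_s(n))$, where $\alpha_s$ is the $s$th inverse Ackermann function, except when $(c,s)$ is $(1,3)$ or $(1,2)$. Both exceptions are real. For $(1,3)$ and fixed $d\ge10$, the number lies between $\Omega(n\log n/\log\log n)$ and $O(n\log n)$. For $(1,2)$, it is $\Theta(n\log n)$ in the plane and $n^{3/2\pm o(1)}$ when $\omega(\log n)\le d\le n^{o(1)}$.

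The proofs also show that every tournament has a $k$-spanner with $O(n\,\alpha_k(n))$ arcs for $k\ge4$. This is optimal for fixed $k$, and it fails for $k=2$ and $k=3$.

## CCS CONCEPTS

• **Information systems → Crowdsourcing**; • **Theory of computation** → *Sparsification and spanners.*

## KEYWORDS

Skyline; imprecise comparisons; certificates; tournaments; spanners

## 1 INTRODUCTION

Suppose that a travel site publishes a short list of hotels, based on a large archive of human judgments about location, comfort, and cleanliness. The list is meant to be the *skyline*: the hotels that no other hotel beats on every criterion. An excluded owner, or a suspicious customer, asks for evidence. How much of the archive must the site show?

With exact comparisons the answer is easy. For each criterion, the $n-1$ comparisons between consecutive hotels prove the whole ranking. Human comparisons are different. In the *threshold model* of Ajtai et al. [2], a worker is correct when two values differ by more than $\delta$ and may answer anything otherwise. A chain of $\ell$ wins then proves only that the first element is at most $\ell\delta$ below the last. Evidence must consist of short chains.

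Anagnostopoulos, Fazzone, and Vettraino [4] introduced the skyline problem in this model. They measure an output by its *covering* $c$ and its *succinctness* $s$, both in units of $\delta$. Their algorithm SortedDims achieves $(c,s)=(2,2)$, and their algorithm SingleDim achieves $(1,2)$. In this paper we study how the two parameters affect the length of the shortest proof that an output is correct. We call such a proof a *certificate*. It is chosen with knowledge of all the answers, so our upper bounds concern the evidence to be shown and not the cost of finding it. Our lower bounds apply also to every algorithm that never errs.

**Contributions.** (1) We define certificates for skylines in the threshold model. (2) We construct certificates of the sizes in Table 1. (3) We prove lower bounds that match them in every fixed dimension $d\ge2$, for all fixed $(c,s)$ other than $(1,2)$ and $(1,3)$. (4) We show that these two cases behave differently. In particular, at succinctness 2 and in polylogarithmic dimension, improving the covering from 2 to 1 can raise the certificate size from nearly linear to nearly $n^{3/2}$.

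| Covering | Succinctness | Lower bound | Upper bound |
|---|---|---|---|
| $c\ge2$ | $s\ge2$ | $\Omega(n\alpha_s(n))$ | $O(dn\alpha_s(n))$ |
| $c=1$ | $s\ge4$ | $\Omega(n\alpha_s(n))$ | $O(dn\alpha_s(n))$ |
| $c=1$ | $s=3$ | $\Omega(n\log n/\log\log n)$ if $d\ge10$ | $O(dn\log n)$ |
| $c=1$ | $s=2$, $d=2$ | $\Omega(n\log n)$ | $O(n\log n)$ |
| $c=1$ | $s=2$ | $\Omega(n^{3/2}/\log n)$ if $d\ge\lceil\ln n\rceil^3$ | $O(dn^{3/2})$ |

**Table 1: Worst-case certificate size for $d\ge2$ and fixed $s$.** Here $\alpha_2,\alpha_3,\alpha_4$ are essentially $\log n$, $\log\log n$, $\log^*n$.

## 2 RELATED WORK

The closest work is [4]. SortedDims performs $O(dn^{3/2})$ comparisons. With QuickSort it performs $O(dn\log n)$ in expectation when the answers are fixed in advance (see also Acharya et al. [1]). SingleDim performs $O(n^{3/2}+knd)$ comparisons for an output of size $k$, which can be quadratic. To our knowledge, these were also the best available bounds on certificates.

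Adapting Asudeh et al. [5], the same paper states a lower bound of $\Omega((n-k)(k+d)+k^2)$ for outputs without dominated points. That bound cannot apply to covering and succinctness alone. On the instance of our Theorem 5.1 every certified output has $k=n$, yet $O(n\log n)$ answers suffice. Groz and Milo [12] and Groz et al. [11] study skylines under independent errors, where a question can be repeated to gain confidence.

For *transitive* tournaments, the tradeoff between the number of arcs and the length of paths is classical. It goes back to Yao [19] and Alon and Schieber [3]; see also [6, 8, 16, 17]. We follow their scheme of choosing separators and recursing between them. The new difficulty is that the crowd's answers may contain cycles. Sparse subgraphs of general tournaments have been studied for connectivity [13] and for round-trip distances in a metric space [7]. We know of no earlier bounds like those of Corollary 5.6.

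## 3 MODEL AND PROBLEM DEFINITION

### 3.1 Skyline Under the Threshold Model

The input is a set $\mathcal U$ of $n\ge3$ elements. Each element $x$ has a hidden value $x_i$ in each dimension $i\in[d]$, and the values in one dimension are distinct. We rescale all thresholds to 1.

A *profile* records one answer for every pair and dimension, so it is a tuple of tournaments $T_1,\dots,T_d$ on $\mathcal U$. We write $x\to_i y$, and say that $x$ *beats* $y$, if the crowd prefers $x$ in dimension $i$. Values are *consistent* with this answer if $x_i\ge y_i-1$. Every tuple of tournaments can occur, since all values may be close together.

Following [4], a set $\mathcal S\subseteq\mathcal U$ is

- *$c$-covering* if for every $x\in\mathcal U$ there is $y\in\mathcal S$ with $y_i\ge x_i-c$ for all $i$;
- *$s$-succinct* if for all $y\in\mathcal S$ and $x\in\mathcal U$ there is an $i$ with $y_i\ge x_i-s$.

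In [4], $x$ ranges over the true skyline only. This is equivalent, because every other element is dominated by a skyline element. We take $c$ and $s$ to be integers.

### 3.2 Certificates

A *$(c,s)$-certificate* is a set $\mathcal S$ together with subgraphs $H_i\subseteq T_i$, such that $\mathcal S$ is $c$-covering and $s$-succinct for all values consistent with the arcs of $H_1,\dots,H_d$. Its *size* is the total number of these arcs. Let $\mathrm{Cert}_{c,s}(n,d)$ be the maximum, over all profiles, of the size of a smallest certificate.

The next lemma is the multidimensional form of the path argument of Ajtai et al. [2]. All distances are directed.

**Lemma 3.1.** *The tuple $(\mathcal S,H_1,\dots,H_d)$ is a $(c,s)$-certificate if and only if both of the following hold.*

- **(C)** *For every $x$ there is $y\in\mathcal S$ with $\mathrm{dist}_{H_i}(y,x)\le c$ for all $i$.*
- **(S)** *For all $y\in\mathcal S$ and all $x$ there is an $i$ with $\mathrm{dist}_{H_i}(y,x)\le s$.*

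*Proof.* A path of length $\ell$ from $y$ to $x$ in $H_i$ implies $y_i\ge x_i-\ell$, so the conditions suffice.

Conversely, fix $x$ and a small $\varepsilon>0$. Give each $z$ the values $z_i=-(1-\varepsilon)\min\{\mathrm{dist}_{H_i}(z,x),\,c+s+1\}$, and add perturbations from $[0,\varepsilon/2)$ to make them distinct. These values are consistent with $H_i$. For $r\in\{c,s\}$, the inequality $\mathrm{dist}_{H_i}(z,x)>r$ implies $z_i<x_i-r$. Hence a failure of (C) or (S) at $x$ gives a failure of covering or succinctness. ∎

If every $T_i$ is the same directed triangle, no certificate has $s\le1$. If every $T_i$ is the same transitive tournament, none has $c=0$. We therefore assume $c\ge1$ and $s\ge2$.

**Lemma 3.2.** *$\mathrm{Cert}_{c,s}(n,d)$ is nondecreasing in $d$. For $d\ge2$ it is superadditive in $n$.*

*Proof.* For the first claim, duplicate a dimension. Merging the two corresponding subgraphs of a certificate preserves (C) and (S).

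For the second, take profiles on disjoint sets $\mathcal U'$ and $\mathcal U''$. Let $\mathcal U'$ beat $\mathcal U''$ in dimension 1 and lose to it in the other dimensions. A path between two elements of one part stays in that part, and no element reaches the other part in all dimensions. Thus a certificate restricts to a certificate for each part. ∎

### 3.3 Basic Results on Tournaments

We write $N^+(x)$ for the set of out-neighbors of $x$. We put $N^+[x]=N^+(x)\cup\{x\}$ and $N^+[A]=\bigcup_{x\in A}N^+[x]$. A *2-order* of a tournament $T$ is a linear order $\succ$ in which $x\succ y$ implies $\mathrm{dist}_T(x,y)\le2$. A *$k$-spanner* of $T$ is a subgraph in which $x$ reaches $y$ within $k$ steps for every arc $x\to y$ of $T$.

**Lemma 3.3.** *In a tournament on $m$ vertices, at most $2r+1$ vertices have in-degree at most $r\ge0$, and the same holds for out-degrees. Some vertex is* balanced: *both of its degrees are at most $3m/4$.*

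*Proof.* Among any $t$ vertices, one loses to at least $(t-1)/2$ of the others. This gives the first claim. A vertex of out-degree above $3m/4$ has in-degree below $m/4-1$, so there are fewer than $m/2$ such vertices. The same holds with the two degrees exchanged. ∎

Let $\alpha_0(n)=\lceil n/2\rceil$ and $\alpha_1(n)=\lceil\sqrt n\rceil$. For $k\ge2$, let $\alpha_k(n)$ be the number of applications of $\alpha_{k-2}$ needed to bring $n$ down to at most 1 (for even $k$) or at most 2 (for odd $k$). Thus
$$\alpha_k(n)=1+\alpha_k(\alpha_{k-2}(n))\qquad(k\ge2,\ n\ge3).\tag{1}$$

**Theorem 3.4** ([3, 8, 17]; see [16])**.** *For $k\ge2$, the transitive tournament on $n\ge3$ vertices has a $k$-spanner with $O(n\alpha_k(n))$ arcs, with an absolute constant. For fixed $k$, each of its $k$-spanners has $\Omega(n\alpha_k(n))$ arcs.*

## 4 ALGORITHMS

We first certify a sorted order in one dimension. We then build skyline certificates, moving from weaker to stronger guarantees. To *keep* an arc means to add it to the certificate.

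### 4.1 Algorithm PivotChain

**Theorem 4.1.** *For every $k\ge2$, every tournament $T$ on $n\ge3$ vertices has a 2-order $\succ$ and a subgraph $H$ with $O(n\alpha_k(n))$ arcs such that $\mathrm{dist}_H(x,y)\le k$ whenever $x\succ y$.*

*Proof.* For $k=2$, run QuickSort with balanced pivots and keep every comparison. The recursion has depth $O(\log n)$. Any two elements are joined through the pivot that separates them.

Let $k\ge3$ and $B=\alpha_{k-2}(n)$. We grow a *chain* of pivots $p_1,\dots,p_m$ with $p_a\to p_b$ for all $a<b$. For $x$ outside the chain, define
$$f(x)=\min\{j:x\to p_j\},\qquad \ell(x)=\max\{j:p_j\to x\},$$
with default values $m+1$ and $0$, respectively. Call $x$ *regular* if $\ell(x)=f(x)-1$. Otherwise $\ell(x)>f(x)$, and we call $x$ *irregular*. Let $R_j$ and $I_j$ be the sets of regular and irregular elements with $f(x)=j$. A regular element can be inserted into the chain. An irregular element cannot, but we will see that it needs no further recursion.

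**Algorithm 1: PivotChain**

1. Start with the empty chain.
2. While some $|R_j|>B$, insert a balanced vertex of $T[R_j]$ between $p_{j-1}$ and $p_j$, and recompute all classes.
3. Keep a $(k-2)$-spanner of the chain.
4. For each $x$ outside the chain, keep $x\to p_{f(x)}$ and $p_{\ell(x)}\to x$, when these pivots exist.
5. Recurse on each $R_j$, keeping the resulting arcs. (A class of at most two vertices is ordered by its arc, if any, which we keep.) Give each $I_j$ any 2-order, keeping no arcs for it.
6. Return the order $R_1\succ I_1\succ p_1\succ R_2\succ I_2\succ p_2\succ\dots\succ p_m\succ R_{m+1}$.

*Paths in $H$.* Put $f(p_j)=\ell(p_j)=j$. Suppose that $x\succ y$ and that they do not lie in the same $R_j$. Put $j=f(x)$. Then $y\in I_j$, or $y=p_j$, or $y$ comes after $p_j$. In each case $\ell(y)\ge j$. So $H$ leads from $x$ to $p_j$ in at most one step, from there to $p_{\ell(y)}$ in at most $k-2$ steps, and from there to $y$ in at most one step. Pairs inside one $R_j$ are handled by the recursion.

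*The order is a 2-order.* It suffices to consider $x\succ y$ that do not lie in the same class. If $x\in R_j$ and $y\in I_j$, then $x$ beats all of $p_j,\dots,p_m$, so $x\to p_{\ell(y)}\to y$. In every other case, with $j=f(x)$, we have $p_j\in N^+[x]$ and $y\in N^+[p_j]$.

*Size.* Consider the classes that are split in step 2. Irregular elements never become regular, and regular classes never merge. Hence any two split classes are either disjoint or nested, and in the nested case the smaller has at most $3/4$ of the size of the larger. The split classes with size in $(B(4/3)^r,B(4/3)^{r+1}]$ are therefore pairwise disjoint. It follows that
$$m\le\sum_{r\ge0}\frac nB\left(\frac34\right)^r=\frac{4n}B.$$
For $k=3$, step 3 keeps $\binom m2\le8n$ arcs. For $k\ge4$, it keeps $O(mB)=O(n)$ arcs by Theorem 3.4. Step 4 keeps at most $2n$ arcs. The recursive calls are on disjoint sets of size at most $B$, so (1) gives a total of $O(n\alpha_k(n))$. ∎

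### 4.2 Covering 2

**Theorem 4.2.** *For $c,s\ge2$, we have $\mathrm{Cert}_{c,s}(n,d)=O(dn\alpha_s(n))$.*

*Proof.* Apply Theorem 4.1 with $k=s$ in each dimension, and keep the resulting arcs. As in SortedDims [4], let $\mathcal S$ be the set of maximal elements of the intersection of the orders $\succ_1,\dots,\succ_d$.

If $y\in\mathcal S$ and $x\ne y$, then $y\succ_i x$ for some $i$, which gives (S). For each $x\notin\mathcal S$ there is $y\in\mathcal S$ with $y\succ_i x$ for all $i$. Keep a path of length at most 2 from $y$ to $x$ in each dimension. This adds at most $2dn$ arcs and gives (C). ∎

### 4.3 Covering 1 and Succinctness at Least 3

With covering 1, an element may be omitted only if some output element beats it directly in every dimension. We must therefore also account for arcs that point against the order. The next lemma handles all of them with linearly many arcs.

**Lemma 4.3.** *Let $\succ$ be a 2-order of a tournament $T$ on $n$ vertices. There are sets $Y(x)\supseteq N^+[x]$, totally ordered by inclusion, and a subgraph with $O(n)$ arcs in which each $x$ reaches every $y\in Y(x)$ with $y\succ x$ within four steps.*

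*Proof.* Number the vertices $1,\dots,n$ from the bottom of the order to the top. Put $q_1=n$. Given $q_j$, let $b_j$ be the smallest vertex such that $N^+[b_j]$ contains some vertex $p_j\ge q_j$. Then $b_j\le q_j$. Put $L_j=[b_j,q_j]$ and $q_{j+1}=b_j-1$, and stop when $b_j=1$. The layers $L_j$ partition the vertices. By the minimality of $b_{j+1}$,
$$u\to v\ \text{ and }\ v\in L_1\cup\dots\cup L_j\quad\Longrightarrow\quad u\in L_1\cup\dots\cup L_{j+1}.\tag{2}$$

We maintain a set $A$ of *active* vertices, initially all of them. Phase $j$ starts with the invariant $N^+[A]\subseteq[1,q_j]$ and has three steps. Each step deactivates some vertices $x$ and assigns them $Y(x)=N^+[A]$, where $A$ is taken at the beginning of the step. These sets are nested and contain $N^+[x]$. Distances below are in $T$.

1. Deactivate every active $x$ with $\mathrm{dist}(x,p_j)\le2$. Since $p_j\ge q_j$, the vertex $p_j$ reaches all of $Y(x)$ within two steps.
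2. Now every $y\in N^+[A]$ has $\mathrm{dist}(y,p_j)\ge2$, so $p_j\to y$. Hence $b_j$ reaches all of $N^+[A]$ within two steps. Deactivate every active $x$ with $\mathrm{dist}(x,b_j)\le2$.
3. Now every $y\in N^+[A]$ has $\mathrm{dist}(y,b_j)\ge2$, so $b_j\to y$. Deactivate every active $x$ with $\mathrm{dist}(x,b_j)\le3$.

After step 3, every $y\in N^+[A]$ has $\mathrm{dist}(y,b_j)\ge3$. Since we have a 2-order, $y<b_j$. This restores the invariant, and it shows that $A$ is empty after the last phase.

Each step has a *center*, either $p_j$ or $b_j$, through which the deactivated vertices reach $N^+[A]$ within four steps. Keep a shortest path from each deactivated vertex to the center. Keep also a shortest path from the center to each vertex of $N^+[A]\cap(L_j\cup\dots\cup L_{j+3})$. Every vertex is deactivated once and is a target in at most four phases, so we keep $O(n)$ arcs.

Finally, the center lies in $L_1\cup\dots\cup L_j$. By (2), a vertex $x$ deactivated in phase $j$ lies in $L_1\cup\dots\cup L_{j+3}$. Every $y\in Y(x)$ above $x$ satisfies $x<y\le q_j$, so it is one of the targets. ∎

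**Theorem 4.4.** *For $s\ge4$, we have $\mathrm{Cert}_{1,s}(n,d)=O(dn\alpha_s(n))$. Moreover, $\mathrm{Cert}_{1,3}(n,d)=O(dn\log n)$.*

*Proof.* In each dimension we construct nested sets $Y_i(x)\supseteq N_i^+[x]$ and keep arcs along which $x$ reaches all of $Y_i(x)$ within $s$ steps.

- For $s\ge4$, combine Theorem 4.1 for $k=s$ with Lemma 4.3.
- For $s=3$, use Theorem 4.1 for $k=2$. Let $h_i(x)$ be the highest element of $N_i^+[x]$, and keep $x\to_i h_i(x)$ if $h_i(x)\ne x$. Let $Y_i(x)$ consist of $h_i(x)$ and everything below it.

Write $t\gg x$ if $t\notin Y_i(x)$ for every $i$. In that case $t$ beats $x$ in every dimension. The relation $\gg$ is irreflexive. It is also transitive: if $y\notin Y_i(x)$, then $y\in Y_i(y)$ and nestedness give $Y_i(x)\subseteq Y_i(y)$, so $t\notin Y_i(y)$ implies $t\notin Y_i(x)$.

Let $\mathcal S$ be the set of maximal elements under $\gg$. For $y\in\mathcal S$, every element lies in some $Y_i(y)$, which gives (S). For each $x\notin\mathcal S$, choose $t\in\mathcal S$ with $t\gg x$ and keep the $d$ arcs from $t$ to $x$. This gives (C). ∎

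### 4.4 Covering 1 and Succinctness 2

This is the guarantee of SingleDim. Our general construction samples centers, a standard device for directed spanners (see, e.g., [6]).

**Theorem 4.5.** *$\mathrm{Cert}_{1,2}(n,d)=O(dn^{3/2})$.*

*Proof.* Put each element in a set $R$ independently with probability $\rho=n^{-1/2}$. Keep all arcs incident to $R$, which are at most $dn^{3/2}$ in expectation. Call $t$ *settled for* $x$ if $x\to_i p$ and $t\in N_i^+[p]$ for some $p\in R$ and some $i$. Keep every arc $x\to_i t$ for which $t$ is not settled for $x$.

To count the latter arcs, fix $x$ and $i$. A vertex of in-degree $r$ in $T_i[N_i^+(x)]$ is unsettled with probability at most $(1-\rho)^{r+1}=\sum_{j\ge r}\rho(1-\rho)^{j+1}$. By Lemma 3.3, the expected number of unsettled vertices in $N_i^+(x)$ is at most
$$\sum_{j\ge0}(2j+1)\rho(1-\rho)^{j+1}\le2/\rho .$$
So some choice of $R$ leads to at most $3dn^{3/2}$ kept arcs. Keep also the subgraph of Theorem 4.1 for $T_1$ and $k=2$.

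Let $D(x)$ be the set of elements that are unsettled for $x$ and beat $x$ in every dimension. If $D(x)$ is empty, then $x$ reaches each element within two kept arcs in some dimension, and we put $x$ in $\mathcal S$. Otherwise, let $y$ be the highest element of $D(x)$ in the order of dimension 1. Put $y$ in $\mathcal S$ and keep the $d$ arcs from $y$ to $x$. Then (C) holds.

We check (S) for $y$ and an element $t\ne x$.

- If $t\in D(x)$, use dimension 1.
- If $t$ is settled through $p$ and $i$, then $y\to_i p$, because $y$ is unsettled. So $y$ reaches $t$ through $p$.
- Otherwise some arc $x\to_i t$ was kept, and $y\to_i x\to_i t$. ∎

In the plane we can do much better. The pivot below is chosen by a variant of Landau's argument [15] that a vertex of maximum out-degree reaches all others in two steps.

**Theorem 4.6.** *$\mathrm{Cert}_{1,2}(n,2)=O(n\log n)$.*

*Proof.* We recurse on a set $C$ of candidates and a set $X$ of elements still to be covered, starting from $C=X=\mathcal U$. Each call has a list of pairs $(p,i)$, initially empty, with two properties:

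- For each listed $(p,i)$, every member of $C\cup X$ has a kept arc to $p$ in dimension $i$.
- For every $t\notin C$ there is a listed $(p,i)$ such that $t=p$ or $p\to_i t$ is kept.

Thus every member of $C\cup X$ satisfies (S) against everything outside $C$. If $C$ is empty, we put $X$ in $\mathcal S$ and stop.

Otherwise let $m=|C|$, and let $w_i(y)$ be the in-degree of $y$ in $T_i[C]$. Put $g(0)=0$ and $g(w)=1+\ln w$ for $w\ge1$. Choose $y\in C$ minimizing
$$F(y)=w_1g(w_1)+w_2g(w_2)+|X|\,g(\max\{w_1,w_2\}).$$
If $y$ does not reach $t\in C$ within two steps in $T_i$, then $t$ and all its in-neighbors beat $y$, so $w_i(t)<w_i(y)$. By minimality, this cannot happen in both dimensions.

Put $y$ in $\mathcal S$. Keep a path of length at most 2 from $y$ to each $t\in C$, and keep all arcs between $y$ and $C\cup X$. This is at most $4(m+|X|)$ arcs. The members of $X$ that equal $y$, or lose to $y$ in both dimensions, are now covered. Assign every other $x\in X$ to a set $X_i$ such that $x\to_i y$. For $i=1,2$, recurse on $C_i=\{t\in C:t\to_i y\}$ and $X_i$, adding $(y,i)$ to the list. Both properties are preserved.

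To bound the size, use the potential $\Phi=(m+|X|)g(m)$. The potentials of the two subcalls sum to at most $F(y)$. We have $g(w)\le g(m)-(1-w/m)$ for $0\le w\le m$, and the average of $w_1+w_2$ over $C$ is $m-1$. Writing $\mathbb E$ for the average over $C$, we get
$$\Phi-\mathbb E F\ \ge\ g(m)+\mathbb E\big[w_1(1-w_1/m)\big]+|X|\,\mathbb E\big[1-\max\{w_1,w_2\}/m\big].$$
If $m<10$, the right side is at least $1+|X|/m$. If $m\ge10$, Lemma 3.3 shows that at least half of $C$ has $0.1m\le w_1\le0.9m$, and that at least $0.6m$ elements have $\max\{w_1,w_2\}\le0.9m$. In both cases the right side is at least $(m+|X|)/25$.

Hence each call keeps at most 100 arcs per unit of decrease in potential. The initial potential is $2n(1+\ln n)$. ∎

## 5 LOWER BOUNDS

We first match the bounds that involve $\alpha_s$. We then show that the cases $(1,2)$ and $(1,3)$ need more.

**Theorem 5.1.** *For fixed $s\ge2$, every $c\ge1$, and every $d\ge2$, we have $\mathrm{Cert}_{c,s}(n,d)=\Omega(n\alpha_s(n))$.*

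*Proof.* By Lemma 3.2 we may take $d=2$. Let $T_1$ be transitive and let $T_2$ be its reverse. No element reaches another in both dimensions, so (C) forces $\mathcal S=\mathcal U$. If $x\to_1y$, then $T_2$ has no path from $x$ to $y$. By (S), $H_1$ is an $s$-spanner of $T_1$, and Theorem 3.4 applies. ∎

### 5.1 From Bipartite Graphs to Profiles

Let $G$ be a bipartite graph with sides $X$ and $Y$. We call $G$ *$r$-representable* if there are maps $a:X\to\mathbb R^r$ and $b:Y\to\mathbb R^r$ such that $xy\in G$ exactly when $b(y)\ge a(x)$ coordinatewise. (The least such $r$ is known as the Ferrers dimension.)

Fix a linear order on each side. Let $T(G)$ be the tournament that follows these orders inside $X$ and inside $Y$, and that has $x\to y$ if $xy\in G$ and $y\to x$ otherwise.

**Lemma 5.2.** *If $G$ is $r$-representable, there is a profile in $r+2$ dimensions with $T_1=T(G)$ such that every $(1,s)$-certificate has $\mathrm{dist}_{H_1}(x,y)\le s$ for all $xy\in G$.*

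*Proof.* Let $T_2$ be transitive, with $Y$ above $X$ and with the order of $X$ reversed. For $j\in[r]$, let $T_{2+j}$ be transitive according to the $j$th coordinate of the representation, with ties between the sides broken in favor of $Y$.

Nothing beats an element $x\in X$ in all dimensions. Another member of $X$ fails in dimension 1 or 2. A neighbor in $Y$ fails in dimension 1. A non-neighbor in $Y$ fails in some dimension $2+j$. Hence (C) forces $X\subseteq\mathcal S$.

If $xy\in G$, then $y$ lies above $x$ in each of the transitive tournaments $T_2,\dots,T_{r+2}$. So the path required by (S) lies in $H_1$. ∎

### 5.2 Succinctness 2

**Lemma 5.3.** *Suppose that any two vertices on the same side of $G$ have at most $\tau\ge1$ common neighbors. If $H\subseteq T(G)$ has $\mathrm{dist}_H(x,y)\le2$ for all $xy\in G$, then $|H|\ge|G|/\tau$.*

*Proof.* The path for $xy$ is $x\to y$, or $x\to x'\to y$ with $x'\in X$, or $x\to y'\to y$ with $y'\in Y$. Charge $xy$ to the arc $x\to y$, $x\to x'$, or $y'\to y$, respectively. In the second case $y$ is a common neighbor of $x$ and $x'$. In the third, $x$ is a common neighbor of $y'$ and $y$. So each arc is charged at most $\tau$ times. ∎

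We now need dense graphs with few common neighbors and small representations. Part (b) below uses a random construction in the spirit of Katz [14].

**Theorem 5.4.**

*(a) For fixed $d\ge6$, $\ \mathrm{Cert}_{1,2}(n,d)=\Omega\big(n(\log n/\log\log n)^{\lfloor d/2\rfloor-2}\big)$.*

*(b) For every integer $q\ge2$ and every $d\ge q^2\ln n$,*
$$\mathrm{Cert}_{1,2}(n,d)=\Omega\!\left(\frac{n^{3/2}}{n^{6/q}+\log n}\right),$$
*with an absolute constant. In particular, the bound is $n^{3/2-o(1)}$ if $d=\omega(\log n)$, and it is $\Omega(n^{3/2}/\log n)$ if $d\ge\lceil\ln n\rceil^3$.*

*Proof.* Put $N=\lfloor n/2\rfloor$.

(a) For fixed $m\ge2$, there are $N$ points and $N$ axis-parallel boxes in $\mathbb R^m$ whose incidence graph has no $K_{2,2}$ and has $\Omega(N(\log N/\log\log N)^{m-1})$ edges (Chazelle [10]; see Chan and Har-Peled [9, Appendix B]). This graph is $2m$-representable. Take $m=\lfloor d/2\rfloor-1$ and apply Lemmas 5.2, 5.3, and 3.2.

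(b) Let $L$ be the largest integer with $\pi:=(1-1/q)^L\ge N^{-1/2}$. Then $\pi\le2N^{-1/2}$ and $L\le(q/2)\ln N$. Each side of $G$ has $N$ vertices, labeled by independent uniform words in $[q]^L$. Join $x$ and $y$ if their words differ in every position.

This graph is $qL$-representable. For position $j$ and letter $\sigma$, use the coordinate $a(x)=\mathbf 1[x_j=\sigma]$, $b(y)=\mathbf 1[y_j\ne\sigma]$. Note that $qL+2\le d$.

Each degree is binomial with mean at least $\sqrt N$, so $|G|\ge N^{3/2}/2$ with probability $1-o(1)$.

The number $h$ of positions in which two words agree is binomial with mean at most $(\ln N)/2$. It exceeds $3\ln N$ with probability at most $(e/6)^{3\ln N}=o(N^{-2})$. Condition on two words of one side with $h\le3\ln N$. Each vertex of the other side is independently adjacent to both with probability
$$(1-1/q)^h(1-2/q)^{L-h}\ \le\ \pi^2(1-1/q)^{-h}\ \le\ \frac4N\,e^{2h/q}\ \le\ 4N^{6/q-1}.$$
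Put $\tau=24N^{6/q}+3\log_2N$, which is at least six times the mean number of common neighbors. By the Chernoff bound, that number exceeds $\tau$ with probability at most $2^{-\tau}\le N^{-3}$.

A union bound, uniform in $q$, gives a graph with at least $N^{3/2}/2$ edges in which any two vertices on one side have at most $\tau$ common neighbors. Apply Lemmas 5.2, 5.3, and 3.2. ∎

### 5.3 Succinctness 3

Having few common neighbors is no longer enough, because paths of length 3 can share their middle arc. We use instead the graph of a sliding puzzle in the sense of Wilson [18].

**Theorem 5.5.** *For $d\ge10$, we have $\mathrm{Cert}_{1,3}(n,d)=\Omega(n\log n/\log\log n)$.*

*Proof.* Take positions $1,\dots,2m$, and call the first $m$ of them *left* and the others *right*. A *configuration* places the tokens $1,\dots,2m-1$ in distinct positions, leaving one *hole*. Let $X$ and $Y$ be the sets of configurations with the hole on the left and on the right, respectively.

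Join $x\in X$ to $y\in Y$ if $y$ arises from $x$ by moving a token from the right into the hole. That token is the *label* of the edge. The resulting graph $G$ has $(2m)!$ vertices and is $m$-regular. An edge is determined by one endpoint together with its label. It is also determined by one endpoint together with the hole of the other.

*Representation.* The vertices $x$ and $y$ are adjacent exactly when their left halves agree outside the hole of $x$ and their right halves agree outside the hole of $y$. The first condition says that the left word of $y$ has a prefix and a suffix prescribed by $x$. Read this word as a number in base $2m$, once forward and once backward. The condition then says that each of the two numbers lies in an interval determined by $x$, which takes four coordinates. The second condition is symmetric, so $G$ is 8-representable.

*Orders.* Let $\mathrm{pos}_v(j)$ be the position of token $j$ in $v$. The *key* of $v$ is $(\mathrm{pos}_v(1),\dots,\mathrm{pos}_v(2m-1))$. Inside each side, the lexicographically larger key wins. Then every arc of $T(G)$ decreases the key, except possibly those from $Y$ to $X$. The *level* of an arc is the first token whose position differs at its two ends.

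Let $H\subseteq T(G)$ contain a path of length at most 3 for every edge $xy$, and fix one such path for each edge. We charge the edges to arcs of $H$, at most three to each arc. Let $j$ be the label of $xy$.

*Case 1: the path uses an arc from $Y$ to $X$.* Then it is $x\to y'\to x'\to y$, where $y',x,y,x'$ is a path in $G$. Let $h_0,h_1,h_2,h_3$ be the holes of these four configurations. They are distinct, since they alternate sides and $y'\ne y$, $x'\ne x$. The token at $h_0$ in $x'$ is at $h_1$ in $y'$. The token at $h_3$ in $y'$ is at $h_2$ in $x'$. Thus $y'$ and $x'$ determine $h_1$ and $h_2$, and hence $x$ and $y$. Charge $xy$ to $y'\to x'$. Each arc from $Y$ to $X$ is charged at most once.

*Case 2: the path uses no such arc.* Then the keys decrease along the path. All its vertices therefore agree on tokens $1,\dots,j-1$, and some arc has level $j$. If the first arc has level $j$, charge $xy$ to it; the arc determines $x$ and $j$. Otherwise, if the last arc has level $j$, charge $xy$ to it; the arc determines $y$ and $j$.

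In the remaining situation the path is $x\to u\to w\to y$, where $u$ agrees with $x$, and $w$ agrees with $y$, on tokens $1,\dots,j$. Charge $xy$ to $u\to w$. This arc has level $j$. Moreover, $\mathrm{pos}_w(j)$ is the hole of $x$, and $\mathrm{pos}_u(j)$ is the hole of $y$. There are three possibilities.

- If $u\in Y$, then $x$ is the neighbor of $u$ whose hole is $\mathrm{pos}_w(j)$.
- If $w\in X$, then $y$ is the neighbor of $w$ whose hole is $\mathrm{pos}_u(j)$.
- If $u\in X$ and $w\in Y$, then $uw$ is an edge with label $j$. On the tokens after $j$, $w$ agrees with $u$, and $y$ agrees with $x$. Since $u$ has a smaller key than $x$, it follows that $w$ has a smaller key than $y$. This contradicts $w\to y$.

So the middle arc determines $xy$. In Case 2, each arc is therefore charged at most once as a first arc, once as a last arc, and once as a middle arc.

We conclude that $|H|\ge|G|/3=m(2m)!/6$. By Lemma 5.2, this is a lower bound on $\mathrm{Cert}_{1,3}((2m)!,10)$. For general $n$, take the largest $m$ with $(2m)!\le n$, so that $m=\Theta(\log n/\log\log n)$. Lemma 3.2, applied to $\lfloor n/(2m)!\rfloor$ copies, gives the bound $mn/12$. ∎

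### 5.4 Two Consequences

An algorithm that never errs holds a certificate when it stops, since it could have made the same run on any values consistent with the answers it received. So for $d=\lceil\ln n\rceil^3$, every such algorithm with covering 1 and succinctness 2 performs $\Omega(n^{3/2}/\log n)$ comparisons on some profile. This holds even if the algorithm is randomized and the answers are fixed in advance. Under the same conditions, covering 2 and succinctness 2 cost only $O(n\log^4n)$ in expectation [1, 4].

The second consequence concerns a single tournament.

**Corollary 5.6.** *In the worst case over tournaments on $n$ vertices, the sparsest $k$-spanner has*

- *$\Theta(n^{3/2})$ arcs for $k=2$;*
- *between $\Omega(n\log n/\log\log n)$ and $O(n\log n)$ arcs for $k=3$;*
- *$\Theta(n\alpha_k(n))$ arcs for every fixed $k\ge4$.*

*Proof.* The subgraphs built for one dimension in Theorems 4.4 and 4.5 are spanners, which gives the upper bounds. For the lower bounds, use Lemma 5.3 on the incidence graph of a projective plane, the tournament of Theorem 5.5, and Theorem 3.4, respectively. To reach every $n$, arrange copies and leftover vertices in a linear order, each part beating all later parts. Paths between vertices of one copy stay in that copy. ∎

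## 6 CONCLUSION AND FUTURE WORK

We studied how much evidence is needed to justify a skyline obtained from imprecise comparisons. In every fixed dimension $d\ge2$, and outside two parameter pairs, the worst-case amount is $\Theta(n\alpha_s(n))$. Its order depends on the succinctness alone, and it is the same as for a crowd whose answers contain no cycles. For the two remaining pairs, cyclic answers and additional dimensions make certificates provably longer.

Some gaps remain. For $(1,2)$ in fixed dimension $d\ge3$, our lower bounds exceed $n$ only by polylogarithmic factors, while our upper bound is $O(n^{3/2})$. For $(1,3)$, a factor of $\log\log n$ remains in fixed dimension $d\ge10$, and the gap is larger in lower dimensions. We have also not determined the optimal dependence on $d$. Finally, our constructions run on a complete profile, and it would be useful to know how many comparisons are needed to find certificates of these sizes.
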